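\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Self-normalized sums with infinite variance]{Limit theorem and optimal Berry--Esseen rate for self-normalized sums with infinite variance in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_n$ be the vector of column-wise self-normalized sums of an $n\times p$ array of iid variables attracted to a two-sided strictly stable law of index $\alpha<2$. Each component converges to the non-Gaussian law $G$ of Logan, Mallows, Rice and Shepp. We find a necessary and sufficient condition on $p$ for $G^{\otimes p}$ to approximate the law of $T_n$ uniformly over hyper-rectangles, and we prove a Berry--Esseen bound. For Student entries with $\alpha$ degrees of freedom the error has exact order $\min\{1,(\log ep)^{2/\alpha}n^{1-2/\alpha}\}$. Thus the cut-off for $\log p$ is $n^{1-\alpha/2}$, which for $\alpha<1$ lies beyond the $n^{1/2}$ barrier of the Gaussian theory. One explicit law allows $\log p=o(n/\sqrt{\log n})$, while $\log p=o(n)$ is always necessary. The largest components have a Poisson limit whenever $\log p=o(n)$. The main tool is an integral identity that gives the exact tail of Student's statistic throughout the range $x=o(\sqrt n)$.
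\end{abstract}

\maketitle

\section{Introduction}

Let $X_{ij}$, $1\le i\le n$, $1\le j\le p$, be iid copies of a random variable $X$, where $p=p_n$. With $0/0=0$, put
\[
S_{nj}=\sum_{i=1}^nX_{ij},\qquad V_{nj}^2=\sum_{i=1}^nX_{ij}^2,\qquad T_{nj}=S_{nj}/V_{nj},\qquad T_n=(T_{n1},\dots,T_{np}).
\]
Suppose that $T_{n1}$ has a limit law $G$. We ask for which $p$, and how fast,
\begin{equation}\label{tau}
\tau_n=\sup_{A\in\mathcal A^{re}}\big|\PP(T_n\in A)-G^{\otimes p}(A)\big|
\end{equation}
tends to zero. Here $\mathcal A^{re}$ consists of all products of $p$ closed intervals, bounded or not.

For Gaussian limits this question has a large literature. Sums with deterministic normalization were treated in \cite{CCK13,CCK17}, and sharp bounds are in \cite{CCKK}. Das \cite{Das} showed that self-normalization permits exponential dimension under polynomial moments. For centered $X$, a moment of order $2+\kappa\le3$ allows $\log p=o(n^{\kappa/(2+\kappa)})$, with error $O((\log pn)^{(2+\kappa)/2}n^{-\kappa/2})$. Four moments and zero skewness allow $\log p=o(n^{1/2})$, and Rademacher entries show that boundedness does not raise the exponent $1/2$. He also obtained slower growth assuming only attraction to the normal law. Dependent components were considered in \cite{CTUK}, and Su and Zhao \cite{SZ} determined their worst-case error under a moment of order above two.

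These results leave open how much of the benefit of self-normalization survives when the tails are too heavy for a normal limit. The limit $G$ is standard normal exactly when $X$ is centered and attracted to the normal law \cite{GGM}. But $T_{n1}$ also converges when $X$ is attracted to a strictly stable law of index $\alpha<2$ \cite{LMRS}, and apart from limits on $\{-1,1\}$ there are no further cases \cite{CG}. Since the range $n^{\kappa/(2+\kappa)}$ collapses as $\kappa\downarrow0$, one might expect little room for the dimension when $\alpha<2$.

We show that there can be more room than in the Gaussian case. Theorem \ref{cut} characterizes the sequences $p_n$ for which $\tau_n\to0$, for every law attracted to a two-sided strictly stable law with $\alpha<2$. Theorem \ref{be} and Proposition \ref{opt} give the rate. If $X$ has Student's distribution with $\alpha<2$ degrees of freedom, then
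\[
\tau_n\asymp\min\Big\{1,\ \frac{(\log ep)^{2/\alpha}}{n^{2/\alpha-1}}\Big\}.
\]
For Cauchy entries the rate is $(\log ep)^2/n$, and heavier tails give a faster rate and a larger range. Theorem \ref{poi} describes the largest components, also under local dependence, for all $\log p=o(n)$.

This requires relative errors for the tail of one self-normalized sum. In the normal case they are supplied by \cite{JSW}. In the stable case Shao \cite{Shao} found the asymptotics of $\log\PP(T_{n1}>x)$ for $x\to\infty$, $x=o(\sqrt n)$, and Jing, Shao and Zhou \cite{JSZ08} extended this to the centered Feller class. Logarithmic accuracy cannot decide whether $\tau_n\to0$. Exact asymptotics without moments are known for $x$ proportional to $\sqrt n$, under regularity conditions \cite{JSZ04,Bor}. To our knowledge, Theorems \ref{tail} and \ref{be} are the first relative-error results in the moderate range for a non-Gaussian $G$.

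There are two main steps in the proofs. The first is the identity
\begin{equation}\label{id}
\Big(\frac SV-x\Big)_+=\frac1\pi\int_0^\infty\big(2bS-b^2V^2-x^2\big)_+^{1/2}\,\frac{db}b,\qquad x>0 .
\end{equation}
For fixed $b$, the quantity $2bS-b^2V^2$ is an ordinary sum of iid variables bounded above. Maximizing it over $b$ is the device of \cite{Shao}, and averaging over $b$ is the idea of the method of mixtures \cite{PKL}. The scale-invariant weight $db/b$ makes the average exact. The second step is a Lindeberg replacement that starts from an exact $n$-term representation of $G$, based on the series of \cite{LWZ}. It avoids the error $x^4/n$ caused by comparison with equal-time stable increments, which would stop the argument at $\log p\approx n^{1/2}$.

Section \ref{s2} contains the limit theorems, Section \ref{s3} their versions for Student's statistic, and Section \ref{s4} the rates. All proofs are in Section \ref{s5}.

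\section{Uniform limit theorem for self-normalized sums}\label{s2}

We assume the following throughout.

\smallskip
\noindent\textbf{(A)} For some $a_n>0$, $S_{n1}/a_n$ converges in law to a strictly stable law of index $\alpha\in(0,2)$ that is not supported on a half-line.
\smallskip

The last clause removes only degenerate limits and the totally skewed laws with $\alpha<1$. We recall the standard consequences of (A) \cite[XVII.2, XVII.5]{Fel}. The function $q(b)=\PP(|X|>1/b)$ is regularly varying at $0$ with index $\alpha$. As $b\downarrow0$, we have $\E[(bX)^2\wedge1]=O(q(b))$ and $\E[bX;|bX|\le1]/q(b)\to d$ for some $d\in\R$. For $f\in C_b^2$,
\begin{equation}\label{gen}
\frac{\E f(bX)-f(0)}{q(b)}\to\LL f:=d\,f'(0)+\int\big(f(y)-f(0)-yf'(0)I(|y|\le1)\big)\,\nu(dy).
\end{equation}
Here $\nu$ has density $c_\pm|y|^{-1-\alpha}$ on the two half-lines and $\nu(|y|>1)=1$. Strict stability gives
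\begin{equation}\label{strict}
\LL[f(r\,\cdot)]=r^\alpha\LL f,\qquad \int_{r'<|y|\le r}y\,\nu(dy)=d\,(r^{1-\alpha}-r'^{\,1-\alpha}).
\end{equation}
Let $U$ be the value at time $1$ of the L\'evy process determined by $\LL$, and let $[U]$ be the sum of its squared jumps on $[0,1]$. Then $T_{n1}$ converges to the law $G$ of $\zeta=U/\sqrt{[U]}$ \cite{LMRS,LWZ}. This law has no atoms, as one sees by conditioning on all jumps except the largest. Write $\Gb(x)=\PP(\zeta>x)$.

Put $g(y)=y-y^2/2$. For $\operatorname{Re}z>0$ and $b,u>0$, define
\[
M(z,b)=\E e^{zg(bX)},\qquad \psi(z)=\LL e^{zg},\qquad \Lambda(u)=\inf_{b>0}\,\sup_{t>0}\,\{tu-\log M(t,b)\}.
\]
The function $\psi$ has exactly one zero $\theta$ in $(0,\infty)$, and $\mu=\psi'(\theta)>0$ (Lemma \ref{lpsi}). Set
\[
\Delta(u)=\Lambda(u)-\theta u,\qquad \Delta(0)=0 .
\]
A subscript $+$ or $-$ indicates that a quantity is computed for $X$ or for $-X$.

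\subsection{Exact tail of a component}

\begin{theo}\label{tail}
Let $x=x_n\to\infty$ with $x_n=o(\sqrt n)$. For every fixed $h\in\R$,
\begin{equation}\label{exact}
\PP\Big(T_{n1}>x+\frac hx\Big)\sim\frac{2}{\alpha\sqrt{2\pi\theta}\;x}\exp\Big\{-n\Lambda\Big(\frac{x^2}{2n}\Big)-\theta h\Big\}.
\end{equation}
Consequently
\begin{equation}\label{Gtail}
\Gb(x)\sim\frac{2}{\alpha\sqrt{2\pi\theta}\;x}\,e^{-\theta x^2/2}\qquad(x\to\infty),
\end{equation}
and, uniformly in $0\le x\le x_n$,
\begin{equation}\label{ratio}
\PP(T_{n1}>x)=(1+o(1))\,\Gb(x)\exp\{-n\Delta(x^2/2n)\}.
\end{equation}
\end{theo}

No smoothness is assumed, and the slowly varying part of the tail of $X$ is arbitrary. Formula \eqref{Gtail} is the integrated form of the asymptotics put forward in \cite{LMRS}, whose exponent was confirmed in \cite{Shao}.

\subsection{Rate of growth of $p$}

\begin{theo}\label{cut}
Let $p\to\infty$. Then $\tau_n\to0$ if and only if $\log p=o(n)$ and, for both signs,
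\begin{equation}\label{crit}
n\,\sup\big\{|\Delta_\pm(u)|:\ 0\le\theta_\pm nu\le\log p\big\}\to0 .
\end{equation}
\end{theo}

The criterion can usually be checked without solving the variational problem. By Lemma \ref{lsad}, as $u\downarrow0$,
\begin{equation}\label{defect}
\Delta(u)=-\log M(\theta,b)\quad\text{for some $b=b(u)$ with }q(b)\sim u/\mu .
\end{equation}
So the cut-off is governed by how close $\E e^{\theta g(bX)}$ is to $1$ for small $b$.

\begin{proposition}\label{ex}
Let $0<\alpha<2$ and $p\to\infty$.
\begin{enumerate}
\item If $X$ is Student with $\alpha$ degrees of freedom, or has density $\frac\alpha2|y|^{-1-\alpha}I(|y|>1)$, then $\tau_n\to0$ if and only if $\log p=o(n^{1-\alpha/2})$.
\item If the density is proportional to $|y|^{-1-\alpha}\log|y|\,I(|y|>1)$, then $\tau_n\to0$ if and only if $\log p=o(\log n)$.
\item If the density is $(1-\cos y)/(\pi y^2)$, then $\tau_n\to0$ whenever $\log p=o(n/\sqrt{\log n})$.
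\end{enumerate}
\end{proposition}

For $\alpha=1$ all these laws have the same limit $G$, yet their cut-offs range from $\log n$ to nearly $n$.

\subsection{Beyond the cut-off}

In this subsection we only require that the rows be iid, that each entry be distributed as $X$, and that the following condition hold. It is trivially satisfied by independent components.

\smallskip
\noindent\textbf{(D)} There is a graph on $\{1,\dots,p\}$ with degrees at most $p^{o(1)}$ such that each $X_{1j}$ is independent of the family of its non-neighbours. There are $c,y_0>0$, not depending on $n$, such that each pair of neighbours, in some order $j,k$, satisfies
\[
\PP\big(y<|X_{1j}|\le2y,\ |X_{1k}|\le y/2\big)\ge c\,\PP(|X|>y),\qquad y\ge y_0 .
\]

\begin{theo}\label{poi}
Assume (D), $p\to\infty$ and $\log p=o(n)$. Let $x_n=o(\sqrt n)$ be the positive solution of
\[
n\Lambda(x_n^2/2n)=\log p-\log\big(\alpha\sqrt{\pi\log p}\big).
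\]
Then the points $\theta x_n(T_{nj}-x_n)$, $j\le p$, converge in law on $(-\infty,\infty]$ to a Poisson process with intensity $e^{-y}dy$. In particular $\theta x_n(\max_jT_{nj}-x_n)$ is asymptotically standard Gumbel.
\end{theo}

\section{An application to Student's $t$ statistic}\label{s3}

The $t$ statistic of column $j$ is $W_{nj}=T_{nj}\{(n-1)/(n-T_{nj}^2)\}^{1/2}$ \cite{Efr}, read as $\pm\infty$ when $T_{nj}=\pm\sqrt n$. Let $\gamma_n$ be the distance \eqref{tau} for the vector $(W_{nj})_{j\le p}$. Order its components as $W_{(1)}\ge W_{(2)}\ge\cdots$ and put $D_k=k(W_{(k)}-W_{(k+1)})$.

\begin{theo}\label{stu}
Let $p\to\infty$ and $\log p=o(n)$.
\begin{enumerate}
\item Theorems \ref{tail} and \ref{cut} hold for $W_{n1}$ and $\gamma_n$, with $\Lambda(u)$ replaced by $\Lambda(u/(1+2u))$.
\item In the setting of Theorem \ref{poi}, for fixed $m\ge1$ and $r>0$,
\[
\PP\big(D_1>r(D_2+\dots+D_{m+1})\big)\to(1+r)^{-m}.
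\]
\end{enumerate}
\end{theo}

Part (1) replaces $\Delta(u)$ by $\Delta(u/(1+2u))-2\theta u^2/(1+2u)$, so the two statistics need not share a cut-off. In Proposition \ref{ex}(1), the cut-off for $\gamma_n$ is $n^{1-\alpha/2}$ if $\alpha>1$, but $n^{1/2}$ if $\alpha<1$. Part (2) gives a test for an outlying column with asymptotically exact level for all $\log p=o(n)$. It uses neither $\alpha$ nor any other feature of the law of $X$.

\section{Optimal Berry--Esseen rate}\label{s4}

We return to iid entries. The role of the $(2+\kappa)$th moment is played by a second-order tail condition, of the kind used for rates in the stable limit theorem \cite{CW}.

\smallskip
\noindent\textbf{(B)} Outside a bounded interval, $X$ has density $C_\pm|y|^{-1-\alpha}+O(|y|^{-1-\alpha-\kappa})$ as $y\to\pm\infty$, where $C_++C_->0$, $\kappa>0$ and $\alpha+\kappa\notin\{1,2\}$.
\smallskip

Let $\beta=\min(\alpha+\kappa,2)$ if $\alpha\ge1$ or $X$ is symmetric, and $\beta=\min(\alpha+\kappa,1)$ otherwise. Then $\beta>\alpha$. Put
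\[
\eps_n(N)=n\,(N/n)^{\beta/\alpha}.
\]

\begin{theo}\label{be}
Under (A) and (B) there are $C,\eps_0>0$, depending only on the law of $X$, such that
\begin{equation}\label{cramer}
\Big|\frac{\PP(T_{n1}>x)}{\Gb(x)}-1\Big|\le C\eps_n(1+x^2)\qquad\text{if $x\ge0$ and }\eps_n(1+x^2)\le\eps_0 .
\end{equation}
Moreover, for all $n,p\ge1$,
\[
\tau_n\le C\,\frac{(\log ep)^{\beta/\alpha}}{n^{\beta/\alpha-1}} .
\]
\end{theo}

Formally setting $\alpha=2$ and $\beta=2+\kappa$ gives the bound of \cite{JSW} and, up to logarithms of $n$, that of \cite{Das}. When $\beta>2\alpha$ the rate in $n$ is faster than $1/n$. Both exponents are attained.

\begin{proposition}\label{opt}
For the two laws in Proposition \ref{ex}(1), uniformly in $p\ge1$ and all sufficiently large $n$,
\[
\tau_n\asymp\min\{1,(\log ep)^{2/\alpha}n^{1-2/\alpha}\}.
\]
\end{proposition}

\section{Proofs of the results}\label{s5}

We write $S,V,T$ for $S_{n1},V_{n1},T_{n1}$, and
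\[
Y(b)=bS-b^2V^2/2=\sum_{i}g(bX_{i1}),\qquad\text{so that}\quad \E e^{zY(b)}=M(z,b)^n .
\]
Positive constants $c,C$ may change from line to line and do not depend on $n,p,x$. For Karamata's theorem and Potter's bounds see \cite[\S1.5]{BGT}. All asymptotic arguments apply equally along subsequences.

\subsection{Auxiliary lemmas}

\begin{lem}\label{lid}
Identity \eqref{id} holds.
\end{lem}

\begin{proof}
If $T\le x$, both sides vanish. Otherwise $2bS-b^2V^2-x^2=V^2(b-b_1)(b_2-b)$, where $0<b_1<b_2$, $b_1+b_2=2S/V^2$ and $b_1b_2=x^2/V^2$. Now use the elementary integral
\[
\int_{b_1}^{b_2}\sqrt{(b-b_1)(b_2-b)}\,\frac{db}b=\pi\Big(\frac{b_1+b_2}2-\sqrt{b_1b_2}\Big).\qedhere
\]
\end{proof}

The upper bound in the next lemma uses the telescoping product of \cite{Das}.

\begin{lem}\label{lrec}
For a law $H$ on $\R$, let $\tau=\sup_{A\in\mathcal A^{re}}|H^{\otimes p}(A)-G^{\otimes p}(A)|$ and
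\[
\rho=\sup_I\frac{|H(I)-G(I)|}{G(I)+1/p},
\]
where $I$ runs over open half-lines. Then $\min(1,\rho)/16\le\tau\le15\rho$.
\end{lem}

\begin{proof}
For the upper bound assume $\rho\le1/2$. Let $h_j,g_j$ be the $H$- and $G$-masses outside the $j$th side of $A$, and let $m=\sum g_j$. Then $|h_j-g_j|\le\rho(g_j+2/p)$, so $\sum h_j\wedge g_j\ge m/2-1$. Hence
\[
\Big|\prod(1-h_j)-\prod(1-g_j)\Big|\le\sum_k|h_k-g_k|\prod_{j\ne k}(1-h_j\wedge g_j)\le\rho(m+2)e^{2-m/2}\le15\rho .
\]
For the lower bound fix $I$ and let $w=G(I)+1/p$. If $w>1/4$, use $\tau\ge|H(I)-G(I)|$. Otherwise restrict $k=\lfloor1/(2w)\rfloor\le p$ components to $I^c$. On $[0,2w]$ the slope of $(1-y)^k$ has modulus at least $k/4\ge1/(16w)$. Thus $\tau\ge\min\{|H(I)-G(I)|,w\}/(16w)$.
\end{proof}

\begin{lem}\label{lpsi}
On $(0,\infty)$, $\psi$ is strictly convex, negative near $0$ and positive near $\infty$. Also $\operatorname{Re}\psi(t+i\omega)<\psi(t)$ for $t>0$ and $\omega\ne0$.
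\end{lem}

\begin{proof}
We have $\psi''(t)=\int g^2e^{tg}d\nu>0$ and $\psi(t)-\operatorname{Re}\psi(t+i\omega)=\int e^{tg}(1-\cos\omega g)\,d\nu>0$. By \eqref{strict}, as $t\downarrow0$,
\[
t^{-\alpha/2}\psi(t)=\LL[e^{\sqrt t\,y-y^2/2}]\to\int(e^{-y^2/2}-1)\,d\nu<0 .
\]
Let $t\to\infty$. If $c_+>0$, the interval $[1/2,3/2]$ makes an exponentially large contribution to $\psi(t)$, while all negative contributions are $O(t)$. If $c_+=0$, then (A) forces $\alpha>1$, and $t^{-\alpha}\psi(t)=\LL[e^{y-y^2/(2t)}]\to\int(e^y-1-y)\,d\nu>0$.
\end{proof}

For small $u>0$ choose $b_u$ with $\mu q(b_u)\sim u$. Put
\[
k_u(z,s)=u^{-1}\log M(z,b_ue^s),\qquad J_u(s)=\sup_{t>0}\{t-k_u(t,s)\},
\]
so that $\Lambda(u)=u\inf_sJ_u(s)$.

\begin{lem}\label{lsad}
For each sufficiently small $\delta>0$ there are $\eta\in(0,\theta)$ and $c,b_0>0$ such that the following hold as $u\downarrow0$.
\begin{enumerate}
\item[(a)] $k_u(z,s)\to e^{\alpha s}\psi(z)/\mu$ with all derivatives, locally uniformly on $\{\operatorname{Re}z>0\}\times\R$.
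\item[(b)] $M(\theta-\eta,b_0)<1$, and
\begin{align*}
(\theta+\eta)u-\log M(\theta+\eta,b)&\ge(\theta+c)u, && b\le b_ue^{-\delta},\\
(\theta-\eta)u-\log M(\theta-\eta,b)&\ge(\theta+c)u+cq(b), && b_ue^{\delta}\le b\le b_0 .
\end{align*}
\item[(c)] For $|s|\le\delta$, the supremum defining $J_u(s)$ is attained at some $t_u(s)\ge\theta/2$, and $J_u''(s)\ge c$. If also $s\to0$, then $t_u(s)\to\theta$ and $J_u''(s)\to\alpha^2\mu/\psi''(\theta)$. The function $J_u$ has a unique global minimizer $s_u$, and $s_u\to0$.
\item[(d)] $\Lambda(u)\sim\theta u$, $\Lambda'(u)\to\theta$, $u\Lambda''(u)\to0$, and \eqref{defect} holds. The function $\Delta$ does not vanish identically on any interval $(0,u_0)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Pointwise convergence follows from \eqref{gen}. Taylor's formula gives $|\E f(bX)-f(0)|\le Cq(b)\|f\|_{C^2}$ for small $b$. Apply this to the $(z,s)$-derivatives of $y\mapsto e^{zg(e^sy)}$. All derivatives of $(M(z,b_ue^s)-1)/u$ are then locally bounded, uniformly in $u$, and the Arzel\`a--Ascoli theorem gives (a).

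(b) We use $\log M(t,b)=q(b)(\psi(t)+o(1))$ as $b\downarrow0$, and $\psi(\theta\pm\eta)=\pm\mu\eta+O(\eta^2)$. In the first range $\mu q(b)\le(e^{-\alpha\delta}+o(1))u$. The left side is therefore at least $\{\theta+\eta(1-e^{-\alpha\delta})-O(\eta^2)-o(1)\}u$, which suffices for small $\eta$. For small $\eta$ and then small $b_0$, we also have
\[
-\log M(\theta-\eta,b)\ge(e^{-\alpha\delta/2}\mu\eta+c)\,q(b),\qquad b\le b_0 .
\]
In the second range $\mu q(b)\ge(e^{\alpha\delta}-o(1))u$, and (b) follows.

(c) Let $J(s)=\sup_t\{t-e^{\alpha s}\psi(t)/\mu\}$. For small $s$, its maximizer $t(s)$ solves $e^{\alpha s}\psi'(t)=\mu$. So $t(0)=\theta$ and $t'(0)=-\alpha\mu/\psi''(\theta)$. Since $J'(s)=-\alpha e^{\alpha s}\psi(t(s))/\mu$, we get
\[
J(0)=\theta,\qquad J'(0)=0,\qquad J''(0)=\alpha^2\mu/\psi''(\theta).
\]
By (a), concavity in $t$ and the implicit function theorem, $t_u\to t$ and $J_u\to J$ with all derivatives on $[-\delta,\delta]$. By (b), $J_u(s)\ge\theta+c$ when $|s|\ge\delta$ and $b=b_ue^s\le b_0$. For $b>b_0$ take $t=(\theta-\eta)b_0/b$. Then $tg(bX)\le(\theta-\eta)g(b_0X)$, so $J_u(s)\ge c/u$. This proves (c).

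(d) The proof of (c) applies to $tw-k_u(t,s)$, jointly in $s$ and in $w$ from a small fixed neighbourhood of $1$. The limiting minimum is $\theta w$, attained at $s=\alpha^{-1}\log w$. Hence $\Lambda(uw)/u\to\theta w$ with all derivatives in $w$, which gives the first three claims. It also shows that $\Lambda'(u)=t_u(s_u)$ and that the minimizer $b^*(u)=b_ue^{s_u}$ is continuous in $u$.

Since $t'(0)\ne0$, there is $s^\circ_u\to0$ with $t_u(s^\circ_u)=\theta$. Then
\[
\theta-k_u(\theta,s_u)\le J_u(s_u)\le J_u(s_u^\circ)=\theta-k_u(\theta,s_u^\circ),
\]
and the intermediate value theorem gives \eqref{defect}.

Suppose that $\Delta=0$ on $(0,u_0)$. Then $t_u(s_u)=\theta$, and so $M(\theta,b^*(u))=1$ for small $u$. As $b^*$ is continuous and tends to $0$, $M(\theta,\cdot)=1$ on an interval. But $M(\theta,b)$ is analytic in $|\arg b|<\pi/4$ and tends to $\PP(X=0)<1$ as $b\to+\infty$. This is a contradiction.
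\end{proof}

\begin{lem}\label{lint}
Let $N\to\infty$ and $u=N/n\to0$. Fix $a\in\R$, and fix $\delta$ as in Lemma \ref{lsad}. Split $\int_0^\infty(Y(b)-N-a)_+^{1/2}\,db/b=I^{\rm in}+I^{\rm out}$ according to whether $|\log(b/b_u)|\le\delta$ or not. Then
\[
\E I^{\rm out}\le Ce^{-(\theta+c)N},\qquad \E I^{\rm in}\sim\frac{\sqrt\pi}{2\alpha N\theta^{3/2}}\,e^{-n\Lambda(u)-\theta a}.
\]
\end{lem}

\begin{proof}
For $b\le b_ue^{-\delta}$ let $t=\theta+\eta$, so that $M(t,b)\ge1$. We have $(y-N-a)_+^{1/2}\le Ce^{-tN}(e^{ty/2}-1)^2$ and
\[
\E(e^{tY(b)/2}-1)^2=M(t,b)^n-2M(t/2,b)^n+1\le Cnq(b)M(t,b)^n .
\]
Karamata's theorem gives $\int_0^{b_u}nq(b)\,db/b=O(N)$. By Lemma \ref{lsad}(b), this range contributes $O(Ne^{-(\theta+c)N})$.

For $b_ue^\delta\le b\le b_0$ use $(y-N-a)_+^{1/2}\le Ce^{(\theta-\eta)(y-N)}$. The contribution is at most $Ce^{-(\theta+c)N}\int_{b_u}^{b_0}e^{-cnq(b)}\,db/b$. The last integral is bounded, since $nq(b)\ge c(b/b_u)^{\alpha/2}$ by Potter's bounds.

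The integral over $b>b_0$ vanishes unless $Y(b_0)>0$, and it is at most $\pi\sqrt n$ by \eqref{id}. So its mean is at most $\pi\sqrt n\,M(\theta-\eta,b_0)^n\le Ce^{-cn}$. Since $N=o(n)$, the first claim follows.

Now let $b=b_ue^s$ with $|s|\le\delta$, and let $t=t_u(s)$. Let $\tilde\PP$ have density $e^{tY(b)}/M(t,b)^n$, and put $Z=Y(b)-N$. Then
\begin{equation}\label{tilt}
\E(Z-a)_+^{1/2}=e^{-NJ_u(s)}\,\tilde\E\big[(Z-a)_+^{1/2}e^{-tZ}\big].
\end{equation}
On any fixed interval $|\omega|\le\Omega$, the characteristic function of $Z$ under $\tilde\PP$ is
\[
\varphi(\omega)=\exp\big\{N\big(k_u(t+i\omega,s)-k_u(t,s)-i\omega\big)\big\},\qquad\text{where }\partial_tk_u(t,s)=1 .
\]
For large $n$ it satisfies $|\varphi(\omega)|\le e^{-c_\Omega N\omega^2}$ there, uniformly in $s$. This follows from Lemma \ref{lsad}(a), using Taylor's formula near $\omega=0$ and Lemma \ref{lpsi} away from $0$. If $s\to0$, then also $\varphi(\omega/\sqrt N)\to e^{-\sigma^2\omega^2/2}$ with $\sigma^2=\psi''(\theta)/\mu$.

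Let $f$ be continuous and integrable with compactly supported Fourier transform. Fourier inversion gives $\sup_y\sqrt N|\tilde\E f(Z-y)|\le C_f$, and $\sigma\sqrt{2\pi N}\,\tilde\E f(Z)\to\int f$ if $s\to0$. The first fact, applied to a majorant of the indicator of $[0,1]$, shows that $\sqrt N\tilde\PP(Z\in\cdot)$ has uniformly bounded mass on unit intervals. The second, holding for all such $f$, implies that $\sigma\sqrt{2\pi N}\tilde\PP(Z\in\cdot)$ converges vaguely to Lebesgue measure \cite[\S10.2]{Bre}. Hence $\sqrt N$ times the last expectation in \eqref{tilt} is bounded uniformly in $s$, and for $s\to0$ it tends to
\[
\frac1{\sigma\sqrt{2\pi}}\int_a^\infty(y-a)^{1/2}e^{-\theta y}dy=\frac1{\sigma\sqrt{2\pi}}\cdot\frac{\sqrt\pi\,e^{-\theta a}}{2\theta^{3/2}} .
\]
Integrate \eqref{tilt} over $s=s_u+r/\sqrt N$. By Lemma \ref{lsad}(c), $N(J_u(s)-J_u(s_u))$ is at least $cr^2/2$ and tends to $\alpha^2r^2/(2\sigma^2)$. Dominated convergence supplies the factor $e^{-n\Lambda(u)}\sigma\sqrt{2\pi}/(\alpha N)$, which gives the second claim.
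\end{proof}

The last two lemmas serve Theorem \ref{be}. Under (B) we rescale $X$ so that $C_\pm=c_\pm$, and hence $q(b)\sim b^\alpha$. Embed $\R$ in the plane of points $\xi=(s,v)$ by $\iota(y)=(y,y^2)$. Products of measures on the plane will mean convolutions. A measure $\Pi$ acts on functions by $\Pi\Phi(\xi)=\int\Phi(\xi+\xi')\,\Pi(d\xi')$.

Let $\Pi$ be the law of $\iota(X)$, and let $\Pi_0$ be the image under $\iota$ of the probability measure $\nu|_{\{|y|>1\}}$. Let $\Pi_1$ give mass $c_\pm/(c_++c_-)$ to $\iota(\pm1)$. The operator
\[
\DD\Phi(\xi)=d\,\partial_s\Phi(\xi)+\int_{|y|\le1}\big(\Phi(\xi+\iota(y))-\Phi(\xi)-y\,\partial_s\Phi(\xi)\big)\,\nu(dy)
\]
generates a L\'evy process in the plane. Let $Q$ be its law at an independent standard exponential time. Then $Q$ is carried by $\{v>0\}$. Dynkin's formula gives $Q(1-\DD)\Phi=\Phi$ for $\Phi\in C_b^\infty$.

\begin{lem}\label{lrep}
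For every $n$, the law of $s/\sqrt v$ under $\Pi_0^n\,\Pi_1Q^{n+1}$ is exactly $G$.
\end{lem}

\begin{proof}
The jumps that make up $U$ form a Poisson process with intensity $\nu$. Let $r$ be the $(n+1)$th largest of their moduli. Then $\Gamma=r^{-\alpha}$ is a sum of $n+1$ independent standard exponentials. Given $r$, the jumps divided by $r$ fall into three independent groups: $n$ iid points with law $\nu|_{\{|y|>1\}}$, one point $\pm1$, and a Poisson process with intensity $\Gamma\nu$ on $(-1,1)$.

By \eqref{strict}, $U=\lim_{\epsilon\downarrow0}(\sum_{|y|>\epsilon}y+d\,\epsilon^{1-\alpha})$, where the sum is over the jumps. In terms of the rescaled jumps $y'$, this reads $U/r=\lim_{\epsilon\downarrow0}(\sum_{|y'|>\epsilon}y'+\Gamma d\,\epsilon^{1-\alpha})$. So the third group, together with its drift, is the process generated by $\DD$ at time $\Gamma$. Thus $(U/r,[U]/r^2)$ has law $\Pi_0^n\Pi_1Q^{n+1}$, and $r$ cancels in $s/\sqrt v$.
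\end{proof}

\begin{lem}\label{lsm}
Assume (B). Let $F\in\{\Pi,\Pi_0\}$, $m=\lfloor(n-1)/4\rfloor$ and $1\le N\le c_0n$, with $c_0$ small. There are finitely many scales $r_l=2^{-l}r_0\ge1$, with $r_0^\alpha\asymp n/N$, and positive measures $R_l,R_\infty$ such that
\[
F^{2m}=\sum_lB_lR_l+R_\infty .
\]
Here $B_l$ is a smooth probability density supported on points of the form $\iota(y)+\iota(y')$, and $\|\partial_s^i\partial_v^jB_l\|_1\le C_{ij}r_l^{-i-2j}$. The measure $R_0$ satisfies $R_0\le4F^{2m-2}$ and is carried by $\{v\ge N\}$. The total masses satisfy $\|R_l\|\le2\exp(-\theta N2^{\alpha(l-1)})$ for $l\ge1$, and $\|R_\infty\|\le2e^{-cn}$.
\end{lem}

\begin{proof}
We use the classical device of splitting off a smooth component. Suppose $c_+>0$; otherwise use the negative half-line. Fix two smooth probability densities with compact supports in $(1,3/2)$ and $(3/2,2)$. Divide the $2m$ observations into two groups of size $m$, and assign one density to each group.

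By (B) there are $c_1>0$ and $r_*\ge1$ such that, for $r\ge r_*$, the law of an observation dominates $c_1r^{-\alpha}$ times either density dilated by $r$. Let $\lambda=8\theta+3$ and define $r_0$ by $mc_1r_0^{-\alpha}=\lambda N$. Use the levels $l\ge0$ with $r_l\ge r_*$, and put $\pi_l=c_1r_l^{-\alpha}$. Different levels have disjoint supports. We may therefore generate each observation by marking it at level $l$ with probability $\pi_l$, in which case it is drawn from its group's density dilated by $r_l$.

Call level $l$ good if each group has at least $m\pi_l/2$ marks at that level. By Chernoff's bound this fails with probability at most $2e^{-m\pi_l/8}$. Here $m\pi_l=\lambda N2^{\alpha l}$, which is at least $cn$ at the last level. At the first good level choose one marked observation uniformly from each group. Given the marks and this choice, the two values are independent of each other and of the rest. Their embedded sum has a density $B_l$ with the stated properties, because $(y,y')\mapsto\iota(y)+\iota(y')$ is a diffeomorphism of $\{y<y'\}$ onto its image.

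Let $R_l$ be the law of the embedded sum of the other observations, restricted to the event that $l$ is the first good level. Let $R_\infty$ be the part of $F^{2m}$ with no good level. The decomposition and the mass bounds follow. Summing over the $m^2$ possible chosen pairs gives $R_0\le m^2\pi_0^2\,(2/(m\pi_0))^2F^{2m-2}=4F^{2m-2}$. At least $\lambda N-2\ge N$ marked observations remain, each of modulus above $1$, so $v\ge N$ under $R_0$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{tail}]
Let $N=x^2/2$ and $u=N/n$. Then $(x+h/x)^2/2=N+h+o(1)$ and $n\Lambda(u)\sim\theta N$. Lemmas \ref{lid} and \ref{lint}, with monotonicity in $a$, give
\[
x^2e^{n\Lambda(u)}\,\E\Big(T-x-\frac hx\Big)_+\to\frac{2e^{-\theta h}}{\alpha\sqrt{2\pi}\,\theta^{3/2}}\qquad\text{for every }h\in\R .
\]
The left side is convex in $h$ and the limit is differentiable, so the right derivatives converge as well. This is \eqref{exact}.

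For fixed $x$, we have $\PP(T>x)\to\Gb(x)$ and $n\Lambda(x^2/2n)\to\theta x^2/2$. Given $x_k\to\infty$, apply \eqref{exact} along sample sizes $n_k$ that grow fast enough. This yields \eqref{Gtail}. Relation \eqref{ratio} follows along sequences $x\to\infty$ by dividing \eqref{exact} by \eqref{Gtail}. Along bounded sequences it follows from weak convergence and $\Delta(u)=o(u)$. Hence it holds uniformly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cut}]
Let $L=\log p$. By Lemma \ref{lrec}, applied to the law of $T$, $\tau_n\to0$ is equivalent to $\rho\to0$.

Suppose that $L=o(n)$ and \eqref{crit} holds. By \eqref{ratio}, $\PP(T>x)\sim\Gb(x)$ uniformly for $0\le x\le\sqrt{2L/\theta}$. At the right endpoint, and therefore beyond it, both tails are $o(1/p)$ by \eqref{Gtail}. The same holds for $-T$. Half-lines containing $0$ have $G$-mass bounded below, and on them weak convergence to the continuous law $G$ suffices. Thus $\rho\to0$.

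Conversely let $\rho\to0$, and suppose first that $L=o(n)$. Put $N_1=(L-\log L)/\theta$ and $f_n(N)=n\Delta(N/n)$. For large $n$, \eqref{Gtail} gives $\Gb(x)\ge1/p$ when $x^2/2\le N_1$. So \eqref{ratio} forces $f_n\to0$ uniformly on $[0,N_1]$. By Lemma \ref{lsad}(d), $f_n''(N)=o(1/N)$ for $N=o(n)$. Therefore, uniformly in $0\le h\le(\log L)/\theta$,
\[
f_n(N_1+h)=2f_n(N_1)-f_n(N_1-h)+O(h^2/N_1)\to0 .
\]
This and the same argument for $-X$ give \eqref{crit}.

Finally suppose that $\tau_n\to0$ while $L\ge cn$ along a subsequence. Decreasing $p$ does not increase $\tau_n$. By the previous paragraph, $n\sup_{u\le u_n}|\Delta(u)|\to0$ along that subsequence for every $u_n\to0$. By the last claim of Lemma \ref{lsad}(d), this fails if $u_n\to0$ slowly enough. Hence $L=o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ex}]
All these laws are symmetric and satisfy (A). Put $\chi_t(y)=\cosh(ty)e^{-ty^2/2}-1$. Then $M(t,b)-1=\E\chi_t(bX)$ and $\psi(t)=\int\chi_t\,d\nu$. Since $\chi_1(y)<0$ for $y\ne0$, we have $\theta>1$. As $y^{-2}\log\cosh y$ decreases on $(0,\infty)$, $\chi_\theta$ is positive on some interval $(0,y_*)$ and negative on $(y_*,\infty)$.

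(1) After rescaling, $X$ has law $\ell(|y|)\nu(dy)$, where $\ell$ is nondecreasing from $0$ to $1$ and $1-\ell(y)=O(y^{-2})$. Thus
\begin{equation}\label{Mex}
M(t,b)=1+b^\alpha\psi(t)-\int\chi_t(by)\,(1-\ell(|y|))\,\nu(dy).
\end{equation}
The measure $(1-\ell)\nu$ has a finite positive second moment $m_2$. Also $|\chi_t(y)|\le Cy^2$, and $\chi_t(y)/y^2\to(t^2-t)/2$ as $y\to0$. So $M(\theta,b)-1\sim-m_2(\theta^2-\theta)b^2/2$, and \eqref{defect} gives $\Delta(u)\sim cu^{2/\alpha}$. Apply Theorem \ref{cut}.

(2) Since $\psi(\theta)=0$, we have $\int_b^\infty\chi_\theta(y)y^{-1-\alpha}dy=O(b^{2-\alpha})$. Hence
\[
M(\theta,b)-1=Cb^\alpha\int_b^\infty\chi_\theta(y)\log\frac yb\,\frac{dy}{y^{1+\alpha}}\sim Cb^\alpha\int_0^\infty\chi_\theta(y)\log\frac y{y_*}\,\frac{dy}{y^{1+\alpha}},
\]
and the last integral is strictly negative. As $q(b)\asymp b^\alpha\log(1/b)$, we get $\Delta(u)\asymp u/\log(1/u)$. Apply Theorem \ref{cut}.

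(3) Here $\alpha=1$, $q(b)\asymp b$, and the characteristic function is $\phi(s)=1-|s|+(|s|-1)_+$. With $Z$ standard normal, $e^{tg(y)}=e^{t/2}\E e^{i\sqrt tZ(y-1)}$. Therefore
\[
M(t,b)=e^{t/2}\,\E\big[\phi(b\sqrt t\,Z)\cos(\sqrt t\,Z)\big].
\]
The three terms of $\phi$ contribute $1$, a term linear in $b$, and $O(e^{-c/b^2})$. By \eqref{gen}, the linear term is proportional to $b\psi(t)$, so it vanishes at $t=\theta$. Thus $|\Delta(u)|\le Ce^{-c/u^2}$, and \eqref{crit} holds when $\log p=o(n/\sqrt{\log n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poi}]
Write $x=x_n$, $N=x^2/2$ and $u=N/n$. By Lemma \ref{lsad}(d), $x_n$ exists for large $n$ and $\theta N\sim\log p$. By \eqref{exact}, $p\,\PP(\theta x(T-x)>y)\to e^{-y}$ for every $y$. We claim that, for fixed $K$ and uniformly over neighbours $j,k$,
\begin{equation}\label{pair}
\PP(T_{nj}\wedge T_{nk}>x-K/x)\le Cp^{-1-c}.
\end{equation}
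Use Lemma \ref{lint} with $a=-K-1$ and $e^\delta\le1.1$. By \eqref{id}, $T_{nj}>x-K/x$ implies that $I_j^{\rm in}\ge1/x$ or $I_j^{\rm out}\ge1/x$. The second event has probability at most $Cxe^{-(\theta+c)N}$. Let $w=e^{\theta g/2}$. Since $(y-N-a)_+^{1/2}\le Ce^{\theta(y-N)/2}$,
\[
\E I_j^{\rm in}I_k^{\rm in}\le Ce^{-\theta N}\sup_{b,b'}\big(\E\,w(bX_{1j})w(b'X_{1k})\big)^n,
\]
where $b,b'\in[b_ue^{-\delta},b_ue^\delta]$. Now
\[
2\E\,w(bX_{1j})w(b'X_{1k})=M(\theta,b)+M(\theta,b')-\E\big(w(bX_{1j})-w(b'X_{1k})\big)^2 .
\]
The first two terms add up to $2+o(u)$. On the event in (D) with $y=1/(10b_u)$, we have $0.09\le|bX_{1j}|\le0.22$ and $|b'X_{1k}|\le0.055$. As $w$ is strictly increasing on $(-\infty,1]$, the last expectation is at least $cu$. So $\E I_j^{\rm in}I_k^{\rm in}\le Ce^{-(\theta+c)N}$, and Markov's inequality gives \eqref{pair}.

Let $B$ be a finite union of intervals, bounded below, and let $E_j=\{\theta x(T_{nj}-x)\in B\}$. By \cite[Theorem 1]{AGG}, the total variation distance between $\sum_jI(E_j)$ and the Poisson law with the same mean is at most
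\[
2\sum_j\PP(E_j)^2+2\sum_{j\sim k}\big(\PP(E_j)\PP(E_k)+\PP(E_j\cap E_k)\big),
\]
where the second sum is over ordered pairs of neighbours. This tends to $0$ by \eqref{pair} and the degree bound. Thus the means and the void probabilities converge to those of the stated Poisson process. By Kallenberg's criterion \cite[Proposition 3.22]{Res}, this implies convergence in law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stu}]
(1) We have $\PP(W_{n1}>x)=\PP(T>x')$ with $x'=x\{n/(n+x^2-1)\}^{1/2}$. If $u=x^2/2n\to0$, then $x'\sim x$, $dx'/dx\to1$ and $x'^2/2n=u/(1+2u)+O(u/n)$. Since $\Lambda'$ is bounded near $0$, Theorem \ref{tail} transfers with $\Lambda^W(u)=\Lambda(u/(1+2u))$. This function also satisfies $\Lambda^W(u)\sim\theta u$ and $u(\Lambda^W)''(u)\to0$. So the proof of Theorem \ref{cut} for $\log p=o(n)$ applies unchanged, with any mass at $\pm\infty$ counted in the corresponding tail.

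(2) The limit points in Theorem \ref{poi} are $-\log\Gamma_k$, where $\Gamma_k$ are the arrival times of a unit Poisson process. The map $T_{nj}\mapsto W_{nj}$ is increasing, with derivative $1+o(1)$ on $[0,2x_n]$. So the variables $\theta x_nD_k$ converge jointly to $k\log(\Gamma_{k+1}/\Gamma_k)$. These are iid standard exponential, which gives the limit $(1+r)^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{be}]
Fix $N\ge1$ with $\eps=\eps_n(N)\le\eps_0$. If $\eps_0$ is small, then $n$ is large and $N/n$ is small. Let $H_a(s,v)=I(v>0,\ s>\sqrt{av})$ for $a\ge0$, and $H_a=1$ for $a<0$. For $v>0$, the Cauchy--Schwarz inequality gives $(s+y)_+^2/(v+y^2)\le s_+^2/v+1$. Hence
\begin{equation}\label{cs}
H_a(\xi+\iota(y))\le H_{a-1}(\xi).
\end{equation}

\emph{Step 1: interpolation.} Define the probability measures
\[
A_k=\Pi^k\,\Pi_0^{n-k}\,\Pi_1Q^{n-k+1}\quad(0\le k\le n),\qquad A_{n+1}=\Pi^n .
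\]
For $a\ge0$ we have $A_{n+1}(H_a)=\PP(T>\sqrt a)$, and $A_0(H_a)=\Gb(\sqrt a)$ by Lemma \ref{lrep}. The increments are
\begin{equation}\label{inc}
\begin{aligned}
A_{k+1}-A_k&=\Pi^k\Pi_0^{n-k-1}\Pi_1Q^{n-k}\,(\Pi-\Pi_0Q)\qquad(k<n),\\
A_{n+1}-A_n&=\Pi^n(1-\Pi_1Q).
\end{aligned}
\end{equation}
On $C_b^\infty$ we have $\Pi-\Pi_0Q=Q\mathcal E$ and $1-\Pi_1Q=Q\mathcal E'$, where
\[
\mathcal E=(\Pi-\Pi_0-\DD)-(\Pi-1)\DD,\qquad\mathcal E'=1-\Pi_1-\DD .
\]

\emph{Step 2: one replacement.} Let $\Phi=B_lH_a$ and $r=r_l$, in the notation of Lemma \ref{lsm}. We claim that for $\xi$ with $v>0$,
\begin{equation}\label{one}
|\mathcal E\Phi(\xi)|\le Cr^{-\beta}H_{a-4}(\xi),\qquad|\mathcal E'\Phi(\xi)|\le Cnr^{-\beta}H_{a-4}(\xi).
\end{equation}
Let $f(y,y')=\Phi(\xi+\iota(y)+\iota(y'))$. If $H_{a-4}(\xi)=0$, then $f\equiv0$ by \eqref{cs}, and both left sides vanish. In any case, the bounds on $B_l$ give
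\[
|\partial_y^i\partial_{y'}^jf|\le Cr^{-i-j}\qquad(i,j\le2,\ |y|\le r,\ |y'|\le1),
\]
and for $i=0$ this holds for all $y$.

Put $\sigma=2$ if $X$ is symmetric and $\sigma=1$ otherwise, so that $\beta\le\alpha+\sigma$. Acting on $y'$, each of $\DD$ and $\Pi_1-1$ yields a factor $Cr^{-\sigma}$. Acting on $y$, the operator $\Pi-1$ yields a factor
\[
C\big(r^{-1}|\E[X;|X|\le r]|+\E[(X/r)^2\wedge1]\big)\le Cr^{-\alpha}.
\]
Thus $|(\Pi-1)\DD\Phi|\le Cr^{-\beta}$ and $|\mathcal E'\Phi|\le Cr^{-\sigma}\le Cr^{\alpha-\beta}\le Cnr^{-\beta}$.

For the remaining term write $f(y)=f(y,0)$ and $e(r)=\E[X;|X|\le r]-d\,r^{1-\alpha}$. Let $P_X$ be the law of $X$. By \eqref{strict} and $\nu(|y|>1)=1$,
\[
(\Pi-\Pi_0-\DD)\Phi(\xi)=e(r)f'(0)+\int\big(f(y)-f(0)-yf'(0)I(|y|\le r)\big)(P_X-\nu)(dy).
\]
By (B), the integral has modulus at most $C\int((y/r)^2\wedge1)\,|P_X-\nu|(dy)\le Cr^{-\beta}$. It remains to show that $e(r)=O(r^{1-\beta})$. For symmetric $X$, $e=0$. In general $e(r)-e(r')=\int_{r'<|y|\le r}y\,(P_X-\nu)(dy)$. If $\alpha+\kappa<1$, this gives $e(r)=O(r^{1-\alpha-\kappa})$. If $\alpha+\kappa>1$, it gives $e(r)=e(\infty)+O(r^{1-\alpha-\kappa})$. This suffices for asymmetric $X$ with $\alpha<1$, where $\beta=1$. For $\alpha\ge1$ we have $e(\infty)=0$, because $e(r)=o(r^{1-\alpha})$ by the definition of $d$. This proves \eqref{one}.

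\emph{Step 3: summation.} Let $0\le a\le N$. Each increment in \eqref{inc} contains a factor $F^{2m}$ with $F\in\{\Pi,\Pi_0\}$. Decompose it by Lemma \ref{lsm} and apply \eqref{one} to each smooth term. Note that $nr_l^{-\beta}\le C2^{\beta l}\eps$. Summed over all increments, the terms with $l\ge1$ and those with $R_\infty$ contribute at most
\[
C\eps\sum_{l\ge1}2^{\beta l}e^{-\theta N2^{\alpha(l-1)}}+Cne^{-cn}\le C\eps e^{-\theta N}\le C\eps A_0(H_a),
\]
where the last inequality uses \eqref{Gtail}.

For $l=0$ we must integrate $H_{a-4}$ against a measure that is carried by $\{v\ge N\}$ and bounded by $4A_k'$. Here $A_k'$ is $A_k$ with three factors from $\{\Pi,\Pi_0,\Pi_1\}$ removed. With probability at least $1/8$, the three missing observations lie in a fixed interval $[-C_0,C_0]$. Since $v\ge N\ge a$, restoring them then turns $H_{a-4}=1$ into $H_{a-K}=1$, where $K=5+6C_0+3C_0^2$. So the integral is at most $32A_k(H_{a-K})$. Altogether,
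\begin{equation}\label{self}
\max_k|A_k(H_a)-A_0(H_a)|\le C\eps\Big(\max_kA_k(H_{a-K})+A_0(H_a)\Big).
\end{equation}
Let $\Psi=\sup_{a\le N}\max_kA_k(H_a)/A_0(H_a)$, which is finite and at least $1$. By \eqref{Gtail}, $A_0(H_{a-K})\le CA_0(H_a)$ for all $a$. So \eqref{self} gives $\Psi\le1+C\eps\Psi$, and $\Psi\le2$ if $\eps_0$ is small. Inserting this in \eqref{self}, with $a=x^2$ and $N=1+x^2$, proves \eqref{cramer}.

\emph{Step 4: rectangles.} Let $L=\log ep$. We may assume that $\eps_n(L)$ is below a small constant. Let $x_p$ be the least $x\ge0$ with $\Gb(x)\le1/p$, so that $1+x_p^2\le CL$. Let $x_*\ge x_p$ solve $\eps_n(1+x_*^2)=\eps_0$. By \eqref{Gtail},
\[
\eps_n(1+x^2)\Gb(x)\le C\eps_n(L)/p\qquad(x\ge x_p).
\]
Hence \eqref{cramer} gives $|\PP(T>x)-\Gb(x)|\le C\eps_n(L)(\Gb(x)+1/p)$ on $[0,x_*]$. Beyond $x_*$, both tails are at most $C\Gb(x_*)\le C\eps_n(L)/p$. The same holds for $-T$, and half-lines containing $0$ are handled by taking complements. So $\rho\le C\eps_n(L)$, and Lemma \ref{lrec} completes the proof.
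\end{proof}

\begin{proof}[Proof of Proposition \ref{opt}]
Condition (B) holds with $\kappa=2$, so $\beta=2$ and Theorem \ref{be} gives the upper bound.

For the lower bound we use the notation of the proof of Proposition \ref{ex}(1), and put $M_0=1+b^\alpha\psi(t)$. Apply dominated convergence to \eqref{Mex} and its $t$-derivative. This gives $b_1>0$ such that, for $b\le b_1$ and $t$ near $\theta$,
\begin{equation}\label{cmp}
0<M(t,b)\le M_0-cb^2,\qquad \partial_tM(t,b)\le b^\alpha\psi'(t).
\end{equation}
For every $b>0$, the single sign change of $\chi_\theta$ and the monotonicity of $\ell$ give
\[
M(\theta,b)-1=\int\chi_\theta(by)\big(\ell(|y|)-\ell(y_*/b)\big)\,\nu(dy)<0 .
\]
Since $X$ has a bounded density, it follows that $M(t,b)\le\min(1-c,C/b)$ for $b\ge b_1$ and $t$ near $\theta$. Also $|\partial_tM|\le C$.

Let $N_0$ be a large constant, let $N\ge N_0$ satisfy $\eps_n(N)\le1$, and take $t=\theta-1/N$. Define
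\[
w(x)=\int_0^\infty(x-r/2)\,e^{t(xr-r^2/2)}\,dr,\qquad\text{so that}\quad w(T)=\int_0^\infty Y(b)e^{tY(b)}\,\frac{db}b .
\]
The integral of the modulus of the first integrand is at most $C(1+|x|)e^{tx_+^2/2}$. This is integrable under $G$ because $t<\theta$, so Fubini's theorem applies to both $T$ and $\zeta$. Using $\E e^{t(bU-b^2[U]/2)}=e^{b^\alpha\psi(t)}$, we obtain
\begin{align*}
\E w(\zeta)&=\frac{\psi'(t)}{\alpha|\psi(t)|}\ge\psi'(t)\int_0^{b_1}nb^\alpha M_0^{n-1}\,\frac{db}b,\\
\E w(T)&=\int_0^\infty nM^{n-1}\partial_tM\,\frac{db}b\le\psi'(t)\int_0^{b_1}nb^\alpha M^{n-1}\,\frac{db}b+Ce^{-cn}.
\end{align*}
On the range $N\le nb^\alpha\le2N$ we have $M_0^{n-1}\ge c$ and $nb^2\asymp\eps_n(N)$. So \eqref{cmp} gives $M_0^{n-1}-M^{n-1}\ge c\eps_n(N)$ there. For large $n$, therefore,
\begin{equation}\label{low}
\E w(\zeta)-\E w(T)\ge cN\eps_n(N).
\end{equation}

A direct calculation gives $w(x)+w(-x)=-1/t+xe^{tx^2/2}\int_0^xe^{-tr^2/2}dr$. For $x\ge0$ the derivative of this function lies in $[0,C(1+x^2)e^{tx^2/2}]$. Let $h(x)=(1-\PP(T>x)/\Gb(x))_+$. Symmetry, integration by parts and \eqref{Gtail} turn \eqref{low} into
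\[
cN\eps_n(N)\le\int_0^\infty(1+x)\,e^{-x^2/(2N)}h(x)\,dx .
\]
By \eqref{cramer} and $h\le1$, we have $h(x)\le C\eps_n(1+x^2)$ for all $x\ge0$. Thus, for a large constant $K$, the range $x^2>KN$ accounts for at most half of the left side. It follows that $h(x)\ge c\eps_n(N)$ for some $x\in[0,\sqrt{KN}]$.

Finally take $N=\max\{N_0,\min(c_2\log ep,\ n^{1-\alpha/2})\}$, with $c_2$ so small that $\Gb(\sqrt{KN})\ge c/p$. Then $\eps_n(N)\le1$ for large $n$, and $\rho\ge c\eps_n(N)\ge c\min\{1,\eps_n(\log ep)\}$. Lemma \ref{lrec} gives the lower bound.
\end{proof}

\end{document}
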